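\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[square]{natbib}
\setlist{noitemsep}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\ALCO}{\ensuremath{\mathcal{ALCO}}\xspace}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}\xspace}
\newcommand{\ALCOI}{\ensuremath{\mathcal{ALCOI}}\xspace}
\newcommand{\uni}{\triangledown}
\newcommand{\Full}{\ensuremath{\mathcal{ALCOI}\mu^{\uni}}\xspace}
\newcommand{\NEE}{\textup{\textsc{N2ExpTime}}\xspace}
\newcommand{\coNEE}{\textup{\textsc{coN2ExpTime}}\xspace}
\newcommand{\NEENP}{\ensuremath{\textup{\textsc{N2ExpTime}}^{\textup{NP}}}\xspace}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
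\newcommand{\F}{\mathfrak{F}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{Signature-Based Abduction in \ALCI Is \coNEE-Complete\\
but Can Require Non-Elementary Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In signature-based abduction, an observation has to be explained by a hypothesis built from a given set of concept and role names. We determine the complexity of deciding whether such a hypothesis exists for the description logics \ALC, \ALCO, \ALCI and \ALCOI. Hypotheses are knowledge bases in the same logic. They may contain TBox axioms, complex concepts and fresh individuals, but nominals only for individuals of the input. In all four cases, the problem is \coNEE-complete. The logics differ sharply in the size of hypotheses. Without inverse roles, triple exponential size suffices. With inverse roles, the number of individuals in a smallest hypothesis can be a tower of twos of exponential height, and a tower of exponential height is also an upper bound on its size. The restriction on nominals cannot be dropped: without it, existence is undecidable already for \ALC inputs.
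\end{abstract}

\section{Introduction}

Abduction asks what has to be added to a knowledge base (KB) so that an observation follows. In description logics (DLs), it supports diagnosis and the repair of missing entailments~\citep{Elsenbroich}. In \emph{signature-based} abduction, the added axioms, called the \emph{hypothesis}, may only use names from a given set of \emph{abducibles}. \citet{KDTS} formulate this task for \ALC KBs that mix TBox and ABox axioms, and propose a resolution-based method for it. They leave its complexity open, conjecture a triple exponential worst-case size for optimal fixpoint-free solutions, and name inverse roles and nominals in the input as the next step.

In this paper, we take that step for the two most basic questions: whether an observation can be explained at all, and how large an explanation has to be. With inverse roles, the first answer can be computed in elementary time, while the second is non-elementary. The cause can be seen in a small KB about a machine that runs jobs:
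\begin{align*}
&\cn{Stuck}\sqsubseteq\exists\cn{waits}.\cn{Stuck},\\
&\exists\cn{runs}.(\cn{Day}\sqcap\exists\cn{waits}.\cn{Day})\sqsubseteq\cn{Slow},\\
&\exists\cn{runs}.(\neg\cn{Day}\sqcap\exists\cn{waits}.\neg\cn{Day})\sqsubseteq\cn{Slow}.
\end{align*}
A stuck job waits for a stuck job, and a machine is slow if one of its jobs waits for a job of the same shift. We observe $(\cn{Slow}\sqcap\forall\cn{runs}.\neg\cn{Stuck})(m)$, and the abducibles are $\cn{runs}$ and $\cn{waits}$. One hypothesis is
\begin{gather*}
\{\cn{runs}(m,b_i)\mid 1\le i\le3\}\ \cup\ \{\cn{waits}(b_i,b_j)\mid 1\le i<j\le 3\}\\
{}\cup\ \{(\forall\cn{runs}.\forall\cn{waits}.\forall\cn{waits}.\forall\cn{waits}.\bot)(m)\}.
\end{gather*}
Its role assertions describe a graph on fresh individuals that cannot be coloured with two shifts. Its concept assertion bounds the length of walks in the same graph. These two parts pull in opposite directions: merging the jobs would keep the graph uncolourable, but would create an infinite walk. With inverse roles, one can bound walks that change direction, and the smallest uncolourable graph that remains has the size of a hypergraph Ramsey number.

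The closest earlier work is by \citet{K21a}, who studies the case where observations and hypotheses are ABoxes. If hypotheses may not use complex concepts, the problem is \textsc{coNExpTime}-complete for \ALCI, and exponential size suffices. With complex concepts, he gives for \ALC an \NEENP upper bound and triple exponential upper and lower bounds on the size. The abstract of a later workshop paper~\citep{K21b} announces \NEENP-hardness of that problem. This is compatible with our Theorem~\ref{thm:upper} only if \NEENP equals \coNEE; we have not examined the reduction, and none of our proofs depends on either paper. We are not aware of a decidability result for inputs with inverse roles or nominals when hypotheses have complex concepts and unbounded size. More recent work treats abduction under repair semantics in light-weight DLs~\citep{Haak}. Non-elementary lower bounds are known for uniform interpolants under role hierarchies~\citep{JKW}. These have to capture all consequences in a signature, whereas we ask for just one explanation.

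Our decision procedure combines several known ideas. We describe which types an element can have in a countermodel by concepts over the abducibles, as in work on conservative extensions~\citep{GLW,LWW}. We view entailment from an ABox as the absence of a colouring by types, and test it on one universal ABox~\citep{BCLW,BBLW}. What is new is that the individuals of this ABox carry vectors of rational \emph{ranks}, which certify that the complex concepts are consistent with the role assertions. The ABox is then infinite, but symmetric under order automorphisms. Ramsey's theorem reduces its colourability to a finite problem, as in the work of \citet{BPT} and \citet{KKOT} on constraint satisfaction.

In summary, we prove the following. In the first three items, hypotheses may use nominals only for individuals of the input.
\begin{itemize}
\item For \ALC, \ALCO, \ALCI and \ALCOI, the existence of a hypothesis in the same logic is \coNEE-complete (Theorems~\ref{thm:upper} and~\ref{thm:complete}).
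\item If such a hypothesis exists, then there is one of triple exponential size for \ALC and \ALCO, and one whose size is at most a tower of exponential height for \ALCI and \ALCOI (Theorem~\ref{thm:upper}).
\item For \ALCI inputs, a tower of exponential height is unavoidable, even if we count only individual names and admit fixpoints, the universal role and Boolean combinations of axioms in hypotheses (Theorem~\ref{thm:tower}).
\item With nominals for fresh individuals, existence is undecidable for \ALC inputs (Theorem~\ref{thm:undec}).
\end{itemize}

\section{Description Logic Knowledge Bases}

A \emph{role} is a role name $r$, an inverse $r^-$, or the universal role $\uni$, where $(r^-)^-=r$ and $\uni^-=\uni$. Concepts are built from concept names $A$, individual names $a$ and roles $R$ by
\[
C ::= \top\mid A\mid\{a\}\mid\neg C\mid C\sqcup C\mid\exists R.C,
\]
with the usual abbreviations $\bot$, $\sqcap$, $\to$ and $\forall R.C$. A \emph{KB} is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and assertions $C(a)$, $r(a,b)$. An \emph{ABox} is a KB without CIs. \ALCOI is the language without $\uni$. Dropping the \emph{nominals} $\{a\}$, the inverse roles, or both gives \ALCI, \ALCO and \ALC. The logic \Full extends \ALCOI by $\uni$ and least fixpoints $\mu X.C$. A \emph{Boolean KB} is a Boolean combination of CIs and assertions. The semantics is standard~\citep{BHLS,KDTS}, without the unique name assumption. We call $e$ an \emph{$R$-neighbour} of $d$ in $\I$ if $(d,e)\in R^\I$. By filtration, every consistent fixpoint-free KB has a finite model.

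The size of an expression is its number of symbols. \emph{Exponential} means $2^{n^{O(1)}}$ in the input size $n$, and likewise for double and triple exponential. We set $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$, and $[m]=\{1,\dots,m\}$.

\section{Signature-Based Abduction}

Throughout, $\Lc$ is one of \ALC, \ALCO, \ALCI and \ALCOI.

\begin{definition}
An \emph{$\Lc$ abduction problem} $\tup{\K,\Psi,\Sigma}$ consists of $\Lc$ KBs $\K$ and $\Psi$ and a finite set $\Sigma$ of concept and role names. The individual names in $\K$ and $\Psi$ are \emph{known}, and all others are \emph{fresh}. A \emph{hypothesis} is a Boolean \Full KB $\Hy$ such that
\begin{enumerate}[label=\textbf{\textup{A\arabic*}},leftmargin=*]
\item\label{A1} $\K\wedge\Hy$ has a model,
\item\label{A2} $\K\wedge\Hy\models\Psi$, and
\item\label{A3} all concept and role names in $\Hy$ belong to $\Sigma$.
\end{enumerate}
It has \emph{no fresh nominals} if $a$ is known for every nominal $\{a\}$ in it. An \emph{$\Lc$-hypothesis} is a hypothesis that is an $\Lc$ KB and has no fresh nominals.
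\end{definition}

Fresh names may always occur as arguments of assertions. Conditions \ref{A1}--\ref{A3} are those of \citet{KDTS}. Their \emph{optimal} hypotheses are in addition semantically minimal. We do not require this, so our upper bounds concern arbitrary hypotheses and do not settle their conjecture on optimal ones.

\section{Computing Hypotheses}\label{sec:upper}

Fix an $\Lc$ abduction problem $\tup{\K,\Psi,\Sigma}$ of size $n$. Let $N$ be the set of known names. Let $O=N$ if $\Lc$ has nominals, and $O=\emptyset$ otherwise. If $N$ is empty, we add a dummy name to $N$, but not to $O$. Fix $a_0\in N$. The method has four steps.
\begin{enumerate}[label=\textbf{Step \arabic*},leftmargin=*]
\item Build concepts over $\Sigma$ that rule out the types of countermodels.
\item Certify these concepts by ranks attached to the types of $\K$.
\item Determine which ranked types can be realised in finite models.
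\item Test whether the ABox of all these ranked types explains $\Psi$.
\end{enumerate}

\subsection{Step 1: Refutation Concepts}

For $\alpha\in\Psi$, let $\mathcal{A}_\alpha$ be
\begin{itemize}
\item $\{(\neg C)(a)\}$ if $\alpha=C(a)$,
\item $\{(\exists\uni.(C\sqcap\neg D))(a_0)\}$ if $\alpha=C\sqsubseteq D$, and
\item $\{(\forall r.B)(a),(\neg B)(b)\}$ if $\alpha=r(a,b)$, where $B$ is a new concept name.
\end{itemize}
A \emph{countermodel} is a model of $\K\cup\mathcal{A}_\alpha$ for some $\alpha\in\Psi$. Given~\ref{A3}, Condition~\ref{A2} says that no countermodel satisfies $\Hy$.

The \emph{atoms} are the concept names in $\Sigma$ and the nominals $\{a\}$ with $a\in O$. Let $\cl$ consist of the atoms and all subconcepts of $\K$ and of the $\mathcal{A}_\alpha$. The \emph{type} of an element $d$ of $\I$ is $\tp(d)=\{C\in\cl\mid d\in C^\I\}$. For types $t,t'$, we write $t\to_R t'$ if $C\in t'$ implies $\exists R.C\in t$ for all $\exists R.C\in\cl$, and $C\in t$ implies $\exists R^-.C\in t'$ for all $\exists R^-.C\in\cl$.

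The \emph{state} of an element $d$ of a countermodel $\J$ is the pair $(g,\tp(d))$, where $g$ maps each $a\in N$ to $\tp(a^\J)$. Let $T$ be the set of all states, and $T_g$ the set of those with first component $g$. For $\tau=(g,t)$ and $\sigma=(g',t')$, we write $C\in\tau$ if $C\in t$, and $\tau\to_R\sigma$ if $g=g'$ and $t\to_R t'$. All states in $T_g$ agree with $g(a_0)$ on the concepts $\exists\uni.C$, so any two of them are related by $\to_\uni$. There are exponentially many states. By filtration through $\cl$, both $T$ and the types realised in models of $\K$ can be computed in double exponential time, by inspecting all interpretations with at most $2^{|\cl|}$ elements.

The \emph{visible} roles are the role names in $\Sigma$ and, if $\Lc$ has inverse roles, their inverses. Let $\hat R=R$ if $R$ is visible, and $\hat R=\uni$ otherwise. The \emph{reasons} of a state $\tau$ are the formal expressions
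\begin{align*}
&\exists R.\{\sigma\mid\tau\to_R\sigma\} &&\text{for each visible role }R,\\
&\forall\hat R.\{\sigma\mid\tau\to_R\sigma,\ C\in\sigma\} &&\text{for each }\exists R.C\in\tau.
\end{align*}
Intuitively, $\tau$ is impossible if some neighbour has no fitting state, or if no element can witness one of its existential restrictions. Let $\F$ be the set of all states and all reasons; its size is exponential. Let $\cn{At}_\tau$ be the conjunction of the atoms in $\tau$ and the negations of the other atoms. We set $X^0_F=\bot$ for all $F\in\F$, and for $k\ge1$ and $\cn{Q}\in\{\exists,\forall\}$,
\[
X^k_{\cn{Q}R.S}=\cn{Q}R.\mathop{\sqcap}_{\sigma\in S}X^{k-1}_\sigma,
\qquad\qquad
X^k_\tau=\neg\cn{At}_\tau\sqcup\bigsqcup_{F\text{ a reason of }\tau}X^k_F .
\]
By induction, $X^k_F\sqsubseteq X^{k+1}_F$ is valid.

\begin{lemma}\label{lem:sound}
If $d$ has state $\tau$ in a countermodel $\J$, then $d\notin(X^k_\tau)^\J$ for all $k$.
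\end{lemma}
\begin{proof}
We use induction on $k$. Clearly $d\in\cn{At}_\tau^\J$. For a reason $\exists R.S$ of $\tau$, every $R$-neighbour of $d$ has its state in $S$. For the reason $\forall\hat R.S$ belonging to $\exists R.C\in\tau$, some $R$-neighbour of $d$ satisfies $C$, and it is an $\hat R$-neighbour with its state in $S$. In both cases, the induction hypothesis shows that $d$ does not satisfy $X^k_F$ for this reason $F$.
\end{proof}

Conversely, these concepts capture everything that a hypothesis can do besides asserting roles.

\begin{lemma}\label{lem:compl}
Let $\Hy$ be an $\Lc$ KB over $\Sigma$ with nominals from $O$, and let $\I$ be a finite model of $\K\wedge\Hy$. Let $f$ map the names in $N$ and $\Hy$ into some $T_g$ such that $f(a)=(g,g(a))$ for $a\in N$, $f(b)\to_r f(c)$ for $r(b,c)\in\Hy$, and $b^\I\notin(X^k_{f(b)})^\I$ for all $b$ and $k$. Then some countermodel satisfies $\Hy$.
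\end{lemma}
\begin{proof}
Since $\I$ is finite, there is a $k$ with $(X^k_\tau)^\I=(X^{k+1}_\tau)^\I$ for all $\tau$. Let
$Z=\{(d,\tau)\in\Delta^\I\times T_g\mid d\notin(X^k_\tau)^\I\}$.
For $(d,\tau)\in Z$, the definition of $X^{k+1}_\tau$ gives:
\begin{enumerate}[label=\textbf{Z\arabic*},leftmargin=*]
\item\label{Z1} $d\in\cn{At}_\tau^\I$;
\item\label{Z2} if $R$ is visible and $(d,e)\in R^\I$, then $(e,\sigma)\in Z$ for some $\sigma$ with $\tau\to_R\sigma$;
\item\label{Z3} if $\exists R.C\in\tau$, then there is $(e,\sigma)\in Z$ with $(d,e)\in\hat R^\I$, $\tau\to_R\sigma$ and $C\in\sigma$.
\end{enumerate}
Define $\J$ on the domain $Z$ by $b^\J=(b^\I,f(b))$, $A^\J=\{(d,\tau)\mid A\in\tau\}$, and
\[
r^\J=\{((d,\tau),(e,\sigma))\mid (d,e)\in\hat r^{\,\I},\ \tau\to_r\sigma\}.
\]
For $a\in O$ and $(d,\tau)\in Z$, \ref{Z1} shows that $d=a^\I$ iff $\{a\}\in\tau$, which holds iff $\tau=(g,g(a))$. Each of these is thus equivalent to $(d,\tau)=a^\J$. Two structural inductions now give:
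\begin{enumerate}[label=(\roman*)]
\item for $C\in\cl$, $(d,\tau)\in C^\J$ iff $C\in\tau$;
\item for $\Lc$ concepts $C$ over $\Sigma$ with nominals from $O$, $(d,\tau)\in C^\J$ iff $d\in C^\I$.
\end{enumerate}
For existential restrictions, the implications from left to right follow from the definitions of $r^\J$ and $\to_R$. The converse implications follow from~\ref{Z3} in~(i) and from~\ref{Z2} in~(ii). The map $g$ stems from a model of some $\K\cup\mathcal{A}_\alpha$, and every state in $T_g$ is realised in a model of $\K$. By~(i), $\J$ satisfies the CIs and concept assertions of $\K\cup\mathcal{A}_\alpha$, and by~(ii) those of $\Hy$. A role assertion $r(b,c)$ of $\K$ or $\Hy$ holds in $\I$ and satisfies $f(b)\to_rf(c)$, so it holds in $\J$.
\end{proof}

\subsection{Step 2: Ranked Types}

A \emph{label} is a pair $\ell=(t,\rho)$ of a type $t$ realised in a model of $\K$ and a map $\rho:\F\to\mathbb{Q}\cup\{\infty\}$ with the following property.
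\begin{itemize}[label=($\ast$)]
\item If $\rho(\tau)<\infty$ for a state $\tau$, then $t$ and $\tau$ disagree on an atom, or $\rho(F)\le\rho(\tau)$ for a reason $F$ of $\tau$.
\end{itemize}
We call $\rho(F)$ the \emph{rank} of $F$, and the finite ranks the \emph{values} of $\ell$. For $S\subseteq T$, let $\rho(S)=\max_{\sigma\in S}\rho(\sigma)$, with $\rho(\emptyset)=-\infty$. We write $(t,\rho)\to_R(t',\rho')$ if $t\to_Rt'$ and
\begin{align*}
\rho'(S)&<\rho(\forall R.S)&&\text{for all reasons $\forall R.S$ with $\rho(\forall R.S)<\infty$},\\
\rho(S)&<\rho'(\forall R^-.S)&&\text{for all reasons $\forall R^-.S$ with $\rho'(\forall R^-.S)<\infty$}.
\end{align*}
The \emph{demands} of $\ell=(t,\rho)$ are the concepts $\exists R.C\in t$ and the reasons $\exists R.S$ of finite rank. A label $\ell'=(t',\rho')$ \emph{meets} such a demand if $\ell\to_R\ell'$ and, respectively, $C\in t'$ or $\rho'(S)<\rho(\exists R.S)$.

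\begin{definition}
A \emph{base} is a family $\beta=(\beta_a)_{a\in N}$ of labels such that the type of $\beta_a$ contains $C$ for all $C(a)\in\K$, and $\beta_a\to_r\beta_b$ for all $r(a,b)\in\K$. A label $\ell=(t,\rho)$ is \emph{$\beta$-admissible} if
\begin{enumerate}[label=\textup{(\roman*)}]
\item for all $a\in O$, $\{a\}\in t$ iff $\ell=\beta_a$,
\item $\ell$ and $\beta_{a_0}$ agree on the concepts $\exists\uni.C$ and on the ranks of the reasons $\forall\uni.S$, and
\item $\ell\to_\uni\ell$.
\end{enumerate}
A set of $\beta$-admissible labels is \emph{$\beta$-closed} if it contains every $\beta_a$ and every demand of a member is met by a member. A label is \emph{$\beta$-feasible} if it lies in a finite $\beta$-closed set, and $\beta$ is \emph{feasible} if a finite $\beta$-closed set exists.
\end{definition}

Any two $\beta$-admissible labels are related by $\to_\uni$. Moreover, a union of $\beta$-closed sets is $\beta$-closed. This is why one universal ABox per base will suffice.

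\begin{lemma}\label{lem:closed}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\I$ be a finite model of $\K$. Let $\ell_d=(\tp(d),\rho_d)$, where $\rho_d(F)$ is the least $k$ with $d\in(X^k_F)^\I$, or $\infty$ if there is none. Then $\beta=(\ell_{a^\I})_{a\in N}$ is a base, $\{\ell_d\mid d\in\Delta^\I\}$ is $\beta$-closed, and $(d,e)\in R^\I$ implies $\ell_d\to_R\ell_e$.
\item Let $P$ be a finite $\beta$-closed set with at most $M$ values in total. Define $\I_P$ on the domain $P$ by interpreting $a\in N$ as $\beta_a$, each role name $r$ as $\to_r$, and concept names according to the types. Then $\I_P\models\K$, and $(t,\rho)\in P$ satisfies $X^M_F$ whenever $\rho(F)<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $d$ satisfies $X^k_\tau$, it satisfies $\neg\cn{At}_\tau$ or $X^k_F$ for a reason $F$ of $\tau$. This gives~($\ast$). If $\rho_d(\cn{Q}R.S)=k<\infty$, then all $R$-neighbours $e$ of $d$, respectively some, have $\rho_e(S)\le k-1$. This gives the claim on edges and shows that demands are met. Concepts that start with $\exists\uni$ or $\forall\uni$ hold everywhere or nowhere, and nominals hold at one element, so all $\ell_d$ are admissible.

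(b) By structural induction, $(t,\rho)$ satisfies $C\in\cl$ iff $C\in t$. Here admissibility handles nominals, while closedness and the definition of $\to_R$ handle existential restrictions. Hence $\I_P\models\K$. We show by induction on $j$ that $(t,\rho)$ satisfies $X^j_F$ if $\rho(F)$ is among the $j$ smallest values in $P$. For a reason $F=\cn{Q}R.S$, all $R$-neighbours $(t',\rho')$, respectively some, have $\rho'(S)<\rho(F)$. These satisfy $X^{j-1}_\sigma$ for all $\sigma\in S$. The case of a state follows from the case of reasons by~($\ast$).
\end{proof}

The automorphisms of $(\mathbb{Q},<)$ act on labels and bases, and preserve all notions just defined. The \emph{shape} of a tuple of bases and labels is its orbit. It is determined by the types, by which ranks are finite, and by the relative order of the values. Let $q=(|N|+1)|\F|+2$. A pair $(\beta,\ell)$ has at most $q$ values, and a triple $(\beta,\ell,\ell')$ at most $2q$. Their shapes thus have representatives with values in $[2q]$, and can be listed in double exponential time.

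\subsection{Step 3: Deciding Feasibility}

Removing labels with unmet demands does not decide feasibility, because the remaining closed set may need infinitely many values. We use a game to bound their number. The underlying idea, that a tree can be folded into a finite model if its two-way traces have bounded length, is due to \citet{Boj}.

\begin{lemma}\label{lem:game}
Given the shape of $(\beta,\ell)$, one can decide in time double exponential in $n$ whether $\ell$ is $\beta$-feasible. If it is, it lies in a finite $\beta$-closed set with at most triple exponentially many values. If $\Lc$ has no inverse roles, double exponentially many values suffice.
\end{lemma}
\begin{proof}
We may assume that $\ell$ and all $\beta_a$ are $\beta$-admissible. Let $V$ be the set of values of $\beta$.

\emph{The game.} A position consists of a $\beta$-admissible label and a pebble. In each round, Spoiler picks a demand of the current label, and Builder picks a $\beta$-admissible label $\ell'$ that meets it. A player who cannot move loses. The pebble starts as $(+\infty,\downarrow)$ and is updated as follows.
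\begin{itemize}
\item $(x,\downarrow)$ becomes $(x',\downarrow)$ for the largest value $x'<x$ of $\ell'$. If there is none, it is \emph{reset} to $(-\infty,\uparrow)$.
\item $(x,\uparrow)$ becomes $(x',\uparrow)$ for the least value $x'>x$ of $\ell'$. If there is none, it is \emph{reset} to $(+\infty,\downarrow)$.
\end{itemize}
Builder wins an infinite play if it has infinitely many resets. The automorphisms that fix $V$ pointwise preserve moves and resets. The quotient by these automorphisms is therefore a B\"uchi game with the same winner, and its strategies lift to the original game. The number $z$ of orbits of positions is double exponential, and the moves of the quotient are read off from the shapes of triples $(\beta,\ell',\ell'')$. Finite B\"uchi games have positional winning strategies and can be solved in polynomial time~\citep{GTW}. We show that $\ell$ is $\beta$-feasible iff Builder wins from $\ell$ and from every $\beta_a$.

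If $\ell$ lies in a finite $\beta$-closed set, Builder stays inside it. Between resets, the pebble moves strictly monotonically through a finite set, so she wins.

\emph{Monotone sequences are short.} Conversely, let Builder follow a positional winning strategy of the quotient. Among any $z+1$ consecutive positions of a play, one has its pebble at $\pm\infty$, since otherwise Spoiler could repeat a cycle without resets. Suppose that consecutive labels of a play have values $x_0>x_1>\dots>x_l$, one from each label. The two kinds of reset alternate, so if $l>2z$, the pebble is $(+\infty,\downarrow)$ at some index $i_0\le2z+1$. By induction, at every index $i$ with $i_0<i\le l$, the pebble is at least $x_i$ and is not reset. Hence $l\le i_0+z\le4z$. The same bound holds for increasing sequences.

\emph{Renaming the values.} Unfold the strategy from $\ell$ and from each $\beta_a$. This gives a forest in which each node $u$ has a label $\ell_u$ and one child per demand, so at most $b=|\cl|+|\F|$ children. The \emph{points} are the elements of $V$ and the pairs $(u,x)$, where $x\notin V$ is a value of $\ell_u$. Draw an arc from a point to a point with strictly smaller value if one of them is in $V$, or if their nodes are equal or adjacent.

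Consider a path of arcs that avoids $V$. Let it start at node $u$ and visit node $u'$. Its first visits to the nodes on the tree path from $u$ to $u'$ occur in order, and so their values decrease. This tree path consists of an upward and a downward part, each of length at most $4z$ by the previous paragraph. The path of arcs thus stays within distance $8z$ of $u$. As it repeats no point, it has at most $p=|\F|(b+1)^{8z+1}$ points. An arbitrary path of arcs has at most $M=(|V|+1)(p+1)$ points.

Let the \emph{height} of a point be the number of points on a longest path starting from it. In $\beta$ and in each $\ell_u$, replace every value by the height of the corresponding point, and call the results $\beta'$ and $\ell'_u$. Heights decrease along arcs. Hence $(\beta',\ell'_u)$ has the same shape as $(\beta,\ell_u)$, so $\beta'$ is a base and $\ell'_u$ is a $\beta'$-admissible label. Strict inequalities between values at adjacent nodes are also kept, so demands are still met. The labels $\ell'_u$ therefore form a $\beta'$-closed set. It has values in $[M]$ and is thus finite. If $u$ is the root for $\ell$, an automorphism that takes $(\beta',\ell'_u)$ to $(\beta,\ell)$ yields the required set.

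Without inverse roles, meeting a demand only requires values of the child to be below values of the parent; the conditions for $\uni$ follow from admissibility. We can then omit the arcs from children to parents and take $p=|\F|(4z+1)$.
\end{proof}

\subsection{Step 4: Colouring the Universal ABox}

For a feasible base $\beta$, the graph $G_\beta$ has as vertices the names in $N$ and the $\beta$-feasible labels. A name $a$ carries the label $\beta_a$, and every other vertex carries itself. We write $\rho_v$ and $v\to_rw$ for the ranks and relations of the carried labels. By a \emph{subgraph}, we mean an induced subgraph that contains $N$.

\begin{definition}
A \emph{colouring} of a subgraph of $G_\beta$ is a map $h$ from its vertices to $T$ such that
\begin{enumerate}[label=\textbf{\textup{C\arabic*}},leftmargin=*]
\item\label{C1} all $h(v)$ have the same first component $g$, and $h(a)=(g,g(a))$ for $a\in N$,
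\item\label{C2} $\rho_v(h(v))=\infty$ for all $v$, and
\item\label{C3} $v\to_rw$ implies $h(v)\to_rh(w)$ for all role names $r\in\Sigma$.
\end{enumerate}
A map $h$ on $G_\beta$ is \emph{invariant} if $h(v)$ depends only on the shape of $(\beta,v)$. Here automorphisms fix the names in $N$.
\end{definition}

\begin{lemma}\label{lem:necessary}
If there is an $\Lc$-hypothesis, then $G_\beta$ has no colouring for some feasible base $\beta$.
\end{lemma}
\begin{proof}
Let $\Hy$ be an $\Lc$-hypothesis and $\I$ a finite model of $\K\wedge\Hy$. Take $\beta$ and the labels $\ell_d$ from Lemma~\ref{lem:closed}(a), and suppose that $h$ is a colouring of $G_\beta$. Set $f(a)=h(a)$ for $a\in N$, and $f(b)=h(\ell_{b^\I})$ for the other names in $\Hy$. By \ref{C1}--\ref{C3}, $f$ satisfies the assumptions of Lemma~\ref{lem:compl}. This contradicts~\ref{A2}.
\end{proof}

\begin{lemma}\label{lem:build}
Let $G$ be a finite subgraph of $G_\beta$ without a colouring, whose labels lie in a finite $\beta$-closed set $P$ with at most $M\ge1$ values. Then there is an $\Lc$-hypothesis of size at most $|G|^2\cdot2^{M\cdot n^{O(1)}}$.
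\end{lemma}
\begin{proof}
Treat the vertices outside $N$ as fresh names, and let
\[
\Hy_0=\{r(v,w)\mid v,w\in G,\ r\in\Sigma,\ v\to_rw\}\ \cup\ \{X^M_\tau(v)\mid v\in G,\ \tau\in T,\ \rho_v(\tau)<\infty\}.
\]
By Lemma~\ref{lem:closed}(b), $\I_P$ is a model of $\K\wedge\Hy_0$ when each vertex is interpreted as its label. If a countermodel $\J$ satisfied $\Hy_0$, then mapping $v$ to the state of $v^\J$ would be a colouring, with~\ref{C2} given by Lemma~\ref{lem:sound}. So $\Hy_0$ is a hypothesis.

It remains to remove the subconcepts $\forall\uni.C$, all of which occur positively. We treat innermost ones first. If $\I_P\models\top\sqsubseteq C$, we replace $\forall\uni.C$ by $\top$ and add this CI. Otherwise we replace it by $\bot$. Each step gives a KB that entails the previous one and still holds in $\I_P$. The size bound follows from the recursive definition of $X^M_\tau$.
\end{proof}

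To connect the last two lemmas, we use Ramsey's theorem with the bound of \citet{ER}. For $q,c\ge2$, there is an $m$ such that every map from the $q$-subsets of $[m]$ to a set of $c$ elements is constant on the $q$-subsets of some set of size $3q$. Moreover, $m$ is bounded by a tower of twos of height $O(q)$ with $c+q$ on top.

\begin{lemma}\label{lem:ramsey}
If $G_\beta$ has no invariant colouring, then there is an $\Lc$-hypothesis of size at most $\tow(2^{n^{O(1)}})$.
\end{lemma}
\begin{proof}
A \emph{site} is a pair $(\gamma,v)$, where $\gamma$ is a base with the shape of $\beta$ and $v$ is a vertex of $G_\gamma$. Let $\Omega$ be the set of shapes of sites, and choose $m$ for $q$ and $c=|T|^{|\Omega|}+2$. Then $m\le\tow(2^{n^{O(1)}})$. For each such base $\gamma$ with values in $[m]$, let $G^m_\gamma$ be the subgraph of $G_\gamma$ on the vertices with values in $[m]$. It has at most $|N|+2^{|\cl|}(m+1)^{|\F|}$ vertices. If some $G^m_\gamma$ has no colouring, we take the union of the closed sets that Lemma~\ref{lem:game} provides for its labels, and apply Lemma~\ref{lem:build}.

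Suppose instead that every $G^m_\gamma$ has a colouring $h_\gamma$. To each $q$-subset $U$ of $[m]$, assign a function $f_U:\Omega\to T$ as follows. If the sites of shape $\omega$ have $j$ values, there is exactly one of them, $(\gamma,v)$, whose values are the $j$ least elements of $U$. Set $f_U(\omega)=h_\gamma(v)$. By the choice of $m$, there are a set $W$ of size $3q$ and a function $f$ with $f_U=f$ for all $q$-subsets $U$ of $W$.

Let $W_0$ consist of the $2q$ least elements of $W$. Every subset of $W_0$ with at most $q$ elements is an initial segment of a $q$-subset of $W$. Hence every site $(\gamma,v)$ of shape $\omega$ with values in $W_0$ has $h_\gamma(v)=f(\omega)$. For $v\in G_\beta$, let $h(v)$ be the image under $f$ of the shape of $(\beta,v)$. Conditions \ref{C1}--\ref{C3} can be checked on two vertices $v,w$ at a time. An automorphism takes $(\beta,v,w)$ to a triple $(\gamma,v',w')$ with values in $W_0$, and then $h(v)=h_\gamma(v')$ and $h(w)=h_\gamma(w')$. Since $h_\gamma$ is a colouring, $h$ is an invariant colouring of $G_\beta$, a contradiction.
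\end{proof}

Without inverse roles, the pigeonhole principle can replace Ramsey's theorem.

\begin{lemma}\label{lem:pigeon}
If $\Lc$ has no inverse roles and $G_\beta$ has no invariant colouring, then there is an $\Lc$-hypothesis of triple exponential size.
\end{lemma}
\begin{proof}
We may assume that the values of $\beta$ are $1,\dots,j$. By Lemma~\ref{lem:game}, there is a finite $\beta$-closed set $P$ with double exponentially many values that contains a representative $\ell$ for each shape of a pair $(\beta,\ell)$ with $\ell$ $\beta$-feasible. After applying an automorphism that fixes $1,\dots,j$, every other value in $P$ lies in an open interval $(i,i+\frac12)$ with $0\le i\le j$.

For rational $\varepsilon\in(\frac12,1)$, let $\varphi_\varepsilon$ fix $1,\dots,j$ and $\infty$, and map every other $x$ to $\varepsilon+|\{i\in[j]\mid i<x\}|$. Let $\ell^\varepsilon$ result from applying $\varphi_\varepsilon$ to the ranks of $\ell$, and let $a^\varepsilon=a$ for $a\in N$. For $v\in G_\beta$, the object $v^\varepsilon$ depends only on $\varepsilon$ and the shape of $(\beta,v)$. The map $\varphi_\varepsilon$ is weakly monotone and preserves all comparisons with $1,\dots,j$. So $\ell^\varepsilon$ is a $\beta$-admissible label for $\ell\in P$. Its ranks are at least those of $\ell$, and there are no inverse roles, so its demands are met by the same members of $P$. Thus, for a finite set $E$ of such numbers $\varepsilon$, the set $P\cup\{\ell^\varepsilon\mid\ell\in P,\varepsilon\in E\}$ is $\beta$-closed, and $G=\{v^\varepsilon\mid v\in G_\beta,\varepsilon\in E\}$ is a finite subgraph of $G_\beta$.

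Suppose that $h$ is a colouring of $G$. For $\varepsilon\in E$, the map $h_\varepsilon(v)=h(v^\varepsilon)$ on $G_\beta$ is invariant and satisfies \ref{C1} and~\ref{C2}. It must therefore violate~\ref{C3} at some edge $v\to_rw$. Record $r$, the shapes of $(\beta,v)$ and $(\beta,w)$, and the states $h_\varepsilon(v)$ and $h_\varepsilon(w)$. There are double exponentially many possible records. We choose $|E|$ to exceed their number by one, so two numbers $\varepsilon>\varepsilon'$ have the same record. Let $v\to_rw$ be the edge chosen for $\varepsilon$. Since $x>y$ implies $\varphi_\varepsilon(x)>\varphi_{\varepsilon'}(y)$, we have $v^\varepsilon\to_rw^{\varepsilon'}$. But $h(v^\varepsilon)=h_\varepsilon(v)$ and $h(w^{\varepsilon'})=h_{\varepsilon'}(w)=h_\varepsilon(w)$, so $h$ violates~\ref{C3}. Hence $G$ has no colouring, and Lemma~\ref{lem:build} applies with $|G|$ and $M$ double exponential.
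\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Lc\in\{\ALC,\ALCO,\ALCI,\ALCOI\}$. Whether an $\Lc$ abduction problem of size $n$ has an $\Lc$-hypothesis can be decided in \coNEE. If it has one, it has one of size at most $\tow(2^{n^{O(1)}})$, and of triple exponential size if $\Lc\in\{\ALC,\ALCO\}$. For $\Lc\in\{\ALC,\ALCI\}$, the same holds when hypotheses are required to be ABoxes.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:necessary} and~\ref{lem:ramsey}, there is no $\Lc$-hypothesis iff $G_\beta$ has an invariant colouring for every feasible $\beta$. This is decided in \NEE as follows. Using Lemma~\ref{lem:game}, list the shapes of all pairs $(\beta,v)$ with $\beta$ feasible and $v\in G_\beta$. Guess a state for each of them. Then check \ref{C1}--\ref{C3} on all triples $(\beta,v,w)$ with values in $[2q]$. The size bounds follow from Lemmas~\ref{lem:necessary}, \ref{lem:ramsey} and~\ref{lem:pigeon}.

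For the last statement, omit all reasons $\forall\uni.S$. The hypothesis $\Hy_0$ of Lemma~\ref{lem:build} is then an $\Lc$ ABox. Only the proof of Lemma~\ref{lem:compl} is affected, as~\ref{Z3} now holds only for visible roles. We repair it for ABoxes $\Hy$ by adding each $\sigma\in T_g$ to $\J$ as a new element with state $\sigma$. A role name $r\notin\Sigma$ now connects any two elements whose states are related by $\to_r$. A role name $r\in\Sigma$ does so on the new elements, is unchanged on $Z$, and does not connect the two parts. Every $\exists R.C\in\tau$ with $\tau\in T_g$ has a witness $\sigma\in T_g$ with $\tau\to_R\sigma$ and $C\in\sigma$, and there are no nominals. So claim~(i) holds for all elements. Claim~(ii) still holds on $Z$, which suffices since $\Hy$ has no CIs.
\end{proof}

\section{Hardness and Fresh Nominals}

A \emph{domino system} consists of a finite set $\Theta$ of tiles and relations $E_1,E_2\subseteq\Theta^2$. A \emph{tiling} of a torus or of $\mathbb{N}^2$ is a map $f$ into $\Theta$ with $(f(z),f(z+e_j))\in E_j$ for all $z$ and both unit vectors $e_j$. We use two known facts.
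\begin{itemize}
\item Given a domino system, a tile $\theta_0$, and $n$ in unary, it is \NEE-hard to decide whether the torus $\mathbb{Z}_D^2$ with $D=2^{2^n}$ has a tiling with $\theta_0$ at the origin. This follows from \citep[Theorem~6.1.2]{BGG} by coding the initial word into the tiles.
\item The domino systems that tile some torus are recursively inseparable from those that do not tile $\mathbb{N}^2$~\citep{GK}.
\end{itemize}
We treat tiles as concept names outside $\Sigma$. Let $\cn{Til}$ be the conjunction of $\bigsqcup_{\theta\in\Theta}\theta$ and all concepts $\theta\to\forall r_j.\neg\theta'$ with $(\theta,\theta')\notin E_j$. A \emph{counter} is a tuple of concept names, read at each element as a binary number. Comparisons of counters at one element can be written as concepts of polynomial size.

\begin{theorem}\label{thm:complete}
All decision problems in Theorem~\ref{thm:upper} are \coNEE-complete.
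\end{theorem}
\begin{proof}
We reduce the complement of the torus problem. Let $I$ and $J$ be $n$-bit counters, and let $\Sigma$ consist of the roles $u,r_1,r_2,s$, the concept names $B_1,B_2$, and the bits of $I$. The KB $\K$ contains $A\sqsubseteq\forall R.A$ and $\neg A\sqsubseteq\forall R.\neg A$ for each bit $A$ of $J$ and each $R\in\{r_1,r_2,s\}$. For $j,c\in\{1,2\}$, let
\[
\cn{Bit}_c=\forall s.((I=J)\to B_c),\qquad\cn{Carry}_c=\forall s.((I<J)\to B_c).
\]
Let $\cn{Next}_{j,c}$ be $\cn{Bit}_c$ if $j\ne c$, and the exclusive disjunction of $\cn{Bit}_c$ and $\cn{Carry}_c$ if $j=c$. We define
\begin{align*}
\cn{Err}&=\bigsqcup_{j,c}\big((\cn{Next}_{j,c}\sqcap\exists r_j.\neg\cn{Bit}_c)\sqcup(\neg\cn{Next}_{j,c}\sqcap\exists r_j.\cn{Bit}_c)\big),\\
\Psi&=\{(\forall u.\neg\cn{Err}\sqcap\neg(\theta_0\sqcap\forall u.\cn{Til}))(a)\}.
\end{align*}
Every element $d$ of any interpretation has a position $\cn{pos}(d)\in\mathbb{Z}_D^2$: bit $i$ of coordinate $c$ is $1$ iff all $s$-neighbours of $d$ with $I=i$ satisfy $B_c$. If $J=i$ everywhere, then $d$ satisfies $\cn{Err}$ iff, for some $j$ and some $r_j$-neighbour $e$ of $d$, the positions $\cn{pos}(e)$ and $\cn{pos}(d)+e_j$ differ in bit $i$ of a coordinate.

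Suppose that there is a tiling $f$ with $\theta_0$ at the origin, and let $\I\models\K\wedge\Hy$ with $\Hy$ over $\Sigma$. If some $u$-neighbour $d$ of $a^\I$ has an $r_j$-neighbour $e$ with $\cn{pos}(e)\ne\cn{pos}(d)+e_j$, set $J$ everywhere to the index of a wrong bit. Otherwise, give every element $d$ exactly the tile $f(\cn{pos}(d)-\cn{pos}(a^\I))$. Either change preserves $\K\wedge\Hy$ and falsifies $\Psi$. So there is no hypothesis at all.

Suppose that there is no such tiling. Let $\cn{Err}_i$ result from $\cn{Err}$ by replacing the bits of $J$ with $\top$ or $\bot$ according to $i$. Take names $c_z$ for $z\in\mathbb{Z}_D^2$, with $c_0=a$. Let $\Hy$ consist of all assertions $u(a,c_z)$, $r_j(c_z,c_{z+e_j})$ and $(\forall u.\neg\cn{Err}_i)(a)$ for $i<2^n$. We get a model of $\K\wedge\Hy$ by giving $c_z$ $s$-neighbours that encode the position $z$, and setting $J=0$ everywhere. In any model of $\K\wedge\Hy$, the counter $J$ is constant along $r_1$, $r_2$ and $s$, so $a$ satisfies $\forall u.\neg\cn{Err}$. If $a$ satisfied $\theta_0\sqcap\forall u.\cn{Til}$, choosing a tile of each $c_z$, with $\theta_0$ for $c_0$, would give a tiling. So the \ALC ABox $\Hy$ is a hypothesis.
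\end{proof}

With fresh nominals, a hypothesis can fix a finite structure. The resulting problem is undecidable, by a grid argument of the kind used for model conservativity by \citet{LWW}.

\begin{theorem}\label{thm:undec}
If fresh nominals are allowed, it is undecidable whether an \ALC abduction problem has a hypothesis, and also whether it has one that is an \ALCO KB.
\end{theorem}
\begin{proof}
Given a domino system, let $\Sigma=\{r_1,r_2\}$,
\[
\K=\{\top\sqsubseteq\cn{Til}\sqcap\exists r_1.\top\sqcap\exists r_2.\top\},\qquad
\Psi=\{\exists r_1.\exists r_2.B\sqsubseteq\forall r_2.\forall r_1.B\}.
\]
If some torus has a tiling, then the CIs $\top\sqsubseteq\bigsqcup_z\{c_z\}$ and $\{c_z\}\sqsubseteq\forall r_j.\{c_{z+e_j}\}$, with $z$ ranging over that torus, form a hypothesis. Conversely, let $\Hy$ be any hypothesis, let $\I\models\K\wedge\Hy$, and choose total functions $f_j\subseteq r_j^\I$. Since $B$ can be reinterpreted as any singleton, \ref{A2} implies that $f_1$ and $f_2$ commute. Choosing a tile for every element and following $f_1$ and $f_2$ from any element gives a tiling of $\mathbb{N}^2$. The claim follows by recursive inseparability.
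\end{proof}

\section{Non-Elementary Hypotheses}

We now show that with inverse roles, the tower in Lemma~\ref{lem:ramsey} cannot be avoided.

\subsection{Colouring Interlaced Sequences}

For $k\ge3$, the vertices of the graph $\Sp(k,M)$ are the sequences $x_1\le\dots\le x_k$ over $\{0,\dots,M-1\}$ with $x_i<x_{i+2}$ for all $i\le k-2$. There is an edge $x\to y$ if
\[
x_{i+1}\le y_i\quad(1\le i\le k-1)\qquad\text{and}\qquad y_i\le x_{i+2}\quad(1\le i\le k-2).
\]
There are no loops. By $\chi$ we denote the chromatic number of the underlying undirected graph. These graphs are variants of Specker graphs. For fixed $k$, the chromatic numbers of graphs of this kind are known to be iterated logarithms of $M$~\citep{ALR,AKRR}. We also use the dyadic decomposition that is standard in that area, but need a bound that is polynomial in $k$ while the number of logarithms grows with $k$. We therefore give a proof.

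\begin{lemma}\label{lem:specker}
If $k\ge6h+6$, then $\chi(\Sp(k,\tow(h)))\le hk^2$.
\end{lemma}
\begin{proof}
The graph $\Sp(k,1)$ has no vertices. By induction on $h$, it suffices to show for $k\ge12$ that
\[
\chi(\Sp(k,2^m))\le k^2+\chi(\Sp(k-6,m)).
\]
A \emph{block of level $\lambda$} is a set $\{j2^\lambda,\dots,(j+1)2^\lambda-1\}\subseteq\{0,\dots,2^m-1\}$. Any two blocks are nested or disjoint, and a block of positive level has two halves that are blocks. The \emph{split} of a vertex $x$ is the index $p$ such that the halves of the least block containing all its entries contain $x_1,\dots,x_p$ and $x_{p+1},\dots,x_k$, respectively. We first remove at most $k^2$ independent sets.

\emph{Inner blocks.} For $2\le p$ and $p+2\le p'\le k-1$, consider the vertices $x$ for which some block $D_x$ contains $x_p,\dots,x_{p'}$ but neither $x_{p-1}$ nor $x_{p'+1}$. Suppose $x\to y$ for two of them. Then $x_{p+1}\le y_p\le x_{p+2}$ gives $y_p\in D_x\cap D_y$. Also, $y_{p'}\ge x_{p'+1}$ gives $y_{p'}\in D_y\setminus D_x$, and $x_p\le y_{p-1}$ gives $x_p\in D_x\setminus D_y$. This is impossible for blocks.

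\emph{Inner splits.} For $3\le p\le k-3$, consider the vertices with split $p$. Suppose $x\to y$ for two of them. Let $D$ be the right half for $x$, and $D'$ the left half for $y$. Then $y_p\in D\cap D'$ and $y_{p+1}\in D\setminus D'$, since both entries lie between $x_{p+1}$ and $x_{p+3}$. Also $x_p\in D'\setminus D$, since $y_{p-2}\le x_p\le y_{p-1}$. Again this is impossible.

Call a remaining vertex \emph{rising} if its split is at least $k-2$, and \emph{falling} if it is at most $2$. Then:
\begin{itemize}[label=($\dagger$)]
\item For $3\le i\le k-4$, every block that contains $x_i$ and $x_{i+2}$ contains $x_1$ if $x$ is rising, and $x_k$ if $x$ is falling.
\end{itemize}
Indeed, for rising $x$, the least such block lies in the left half and so misses $x_k$. If it also missed $x_1$, then $x$ would have been removed for having an inner block. The falling case is symmetric.

There is no edge $x\to y$ between a rising and a falling vertex, in either direction. To see this, take the least block containing $x_4$ and $x_{10}$. One of its halves contains $x_i,\dots,x_{i+3}$ for some $4\le i\le7$, and hence also $y_{i-1},y_i,y_{i+1}$. By~($\dagger$), this half contains the first entry of the rising vertex, which is at most $x_3$. It also contains the last entry of the falling vertex, which is at least $x_k$. So it contains both $x_4$ and $x_{10}$, a contradiction.

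The reflection $x\mapsto(2^m-1-x_{k+1-i})_i$ reverses edges and exchanges rising and falling vertices. It thus suffices to map the rising vertices homomorphically into $\Sp(k-6,m)$. Let $\delta(v,w)$ be the level of the least block containing $v$ and $w$, and define
\[
x'=\big(\delta(x_1,x_i)-1\big)_{5\le i\le k-2}.
\]
This is a weakly increasing sequence over $\{0,\dots,m-1\}$. Suppose that $\delta(x_1,x_i)=\delta(x_1,x_{i+2})$ for some $5\le i\le k-4$. Then $x_i$ and $x_{i+2}$ lie in the right half of a block whose left half contains $x_1$, contradicting~($\dagger$). So $x'$ is a vertex of $\Sp(k-6,m)$.

Finally, let $x\to y$ with both rising, and let $w\ge x_5$. Since $x_1\le y_1\le x_3$, a block containing $x_1$ and $w$ contains $y_1$. A block containing $y_1$ and $w$ contains $x_3$ and $x_5$, and hence $x_1$ by~($\dagger$). So $\delta(y_1,w)=\delta(x_1,w)$. As $y_i\ge x_5$ for $i\ge5$, both $x'$ and $y'$ arise by applying the same monotone map $w\mapsto\delta(x_1,w)-1$. Hence $x'\to y'$.
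\end{proof}

\subsection{The Abduction Problems}

Let $n\ge5$, $k=2^n$ and $\Sigma=\{u,r,s\}$, where all three are role names. Give the roles in $\mathcal{R}=\{r,r^-,s,s^-\}$ the weights
\[
w(r)=-2,\qquad w(r^-)=1,\qquad w(s)=w(s^-)=0.
\]
A finite or infinite word $R_1R_2\cdots$ over $\mathcal{R}$ is \emph{legal} if $s$ is never immediately followed by $s^-$, and there is an $i$ such that the \emph{levels} $i+w(R_1)+\dots+w(R_j)$ lie in $\{0,\dots,k-1\}$ for all $j\ge0$. A \emph{run} in an interpretation is a walk labelled with a legal word.

We use an $n$-bit counter $\cn{Lv}$ for levels and a $3n$-bit counter $\cn{Co}$ for colours. For a counter $Y$ and a constant $e$, let the concept $\cn{Step}(Y,R,D,e)$ hold at $d$ iff $Y(d)+e$ is in the range of $Y$ and every $R$-neighbour $d'$ of $d$ in $D$ has $Y(d')=Y(d)+e$. It has polynomial size. Indeed, bit $i$ of $Y+e$ is given by a short Boolean concept $C_i$, and we conjoin the range condition with all $C_i\to\forall R.(D\to Y_i)$ and $\neg C_i\to\forall R.(D\to\neg Y_i)$.

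For $p\in\mathbb{Z}_3$ and $R\in\mathcal{R}$, let $W_{p,R}$ be a concept name, and let $W$ be the disjunction of all these names. Let $D_{p,R}$ be the disjunction of all $W_{p+1,R'}$ with $(R,R')\ne(s,s^-)$. The \ALCI KB $\K_n$ consists of the following axioms, for all $p\in\mathbb{Z}_3$ and $R\in\mathcal{R}$:
\begin{align}
&(\forall R.\bot)(a),\label{k1}\\
&\top\sqsubseteq\forall u.(\cn{Co}=0)\sqcap\cn{Step}(\cn{Co},r,\top,0),\label{k2}\\
&\exists s.\top\sqsubseteq\cn{Step}(\cn{Co},s,\top,1),\label{k3}\\
&\cn{Pass}\sqsubseteq\neg(\cn{Co}=k^3-1)\sqcap\forall s.(\cn{Pass}\sqcup\cn{Take}),\label{k4}\\
&\cn{Take}\sqsubseteq\forall r.\neg\cn{Take},\label{k5}\\
&W_{p,R}\sqsubseteq\exists R.D_{p,R}\sqcap\cn{Step}(\cn{Lv},R,D_{p,R},w(R)).\label{k6}
\end{align}
The observation is
\[
\Psi_n=\{(\forall u.\neg W\sqcap\exists u.\neg(\cn{Pass}\sqcup\cn{Take}))(a)\}.
\]
We call the $u$-neighbours of $a$ the \emph{heads}. By~\eqref{k6}, every instance of $W$ starts an infinite run. The first conjunct of $\Psi_n$ can thus be explained by bounding the runs from heads. The second can be explained by a graph on the heads that is not $k^3$-colourable. Here each head has an $s$-chain with one element per colour, and it passes over colours until it takes one.

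\begin{lemma}\label{lem:exists}
The problem $\tup{\K_n,\Psi_n,\Sigma}$ has a hypothesis that is an \ALCI ABox.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph on the strictly increasing sequences $(x_0,\dots,x_{k-1})$ over $[m]$, with $x\to y$ if
\[
x_0<x_1<y_0<x_2<y_1<\dots<x_{k-1}<y_{k-2}<y_{k-1}.
\]
Every set of $2k$ numbers carries an edge. By Ramsey's theorem, we can choose $m$ such that $\chi(\Gamma)>k^3$. Take fresh names $c_{x,j}$ for $x\in\Gamma$ and $0\le j<k^3$. Let $\mathcal{A}$ consist of all assertions $u(a,c_{x,0})$, all $s(c_{x,j},c_{x,j+1})$, and all $r(c_{x,j},c_{y,j})$ with $x\to y$. View $\mathcal{A}$ as an interpretation with $\cn{Co}(c_{x,j})=j$, $\cn{Co}(a)=0$ and all other concept names empty. It is a model of $\K_n$.

Assign the number $x_i$ to a run that is at $c_{x,j}$ with level $i$. Steps along $s$ and $s^-$ keep this number. Steps along $r$ and $r^-$ decrease it, since $x\to y$ gives $y_{i-2}<x_i$ and $x_{i+1}<y_i$. Consecutive steps along $s$ and $s^-$ form a word in $(s^-)^*s^*$ and stay on one chain, so there are fewer than $2k^3$ of them. Hence all runs are shorter than some number $l$.

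Let $\Hy$ extend $\mathcal{A}$ by the assertions $(\forall u.\forall R_1.\cdots\forall R_l.\bot)(a)$ for all legal words $R_1\cdots R_l$. We have just seen that $\K_n\wedge\Hy$ has a model. In every model of $\K_n\wedge\Hy$, no head starts an infinite run, so $a$ satisfies $\forall u.\neg W$. By \eqref{k2} and~\eqref{k3}, $\cn{Co}(c_{x,j})=j$. If all heads satisfied $\cn{Pass}\sqcup\cn{Take}$, then by~\eqref{k4}, each $x$ would have a $j$ such that $c_{x,j}$ satisfies $\cn{Take}$. By~\eqref{k5}, this would properly colour $\Gamma$ with $k^3$ colours. Thus $\K_n\wedge\Hy\models\Psi_n$.
\end{proof}

\begin{lemma}\label{lem:large}
If a hypothesis for $\tup{\K_n,\Psi_n,\Sigma}$ has no fresh nominals and contains $\nu$ fresh individual names, then $k(\nu+1)>\tow(k/8)$.
\end{lemma}
\begin{proof}
Let $\Hy$ be such a hypothesis and $\I\models\K_n\wedge\Hy$. Below, ``name'' means $a$ or an individual name in $\Hy$. Call $\J$ a \emph{cover} if there is a surjection $\pi:\Delta^\J\to\Delta^\I$ such that
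\begin{itemize}
\item for each role name in $\Sigma$ and its inverse, $\pi$ maps the neighbours of any $d$ onto the neighbours of $\pi(d)$,
\item $\pi(b^\J)=b^\I$ for all names $b$, and $a^\J$ is the only preimage of $a^\I$, and
\item $\I$ and $\J$ satisfy the same role assertions over $\Sigma$ between names.
\end{itemize}
Then $C^\J=\pi^{-1}(C^\I)$ for every closed \Full concept $C$ over $\Sigma$ whose only nominal is $\{a\}$. This is the usual bisimulation invariance, shown by structural induction and, for fixpoints, by induction on the approximants. So every cover satisfies $\Hy$, and no cover satisfies $\K_n\wedge\neg\Psi_n$. In the covers below, $\pi$ is the projection to the first component and $\cn{Co}$ is inherited from $\I$. Axioms \eqref{k1}--\eqref{k3} then hold automatically.

\emph{No head starts an infinite run.} Suppose that $d_0R_1d_1R_2\cdots$ is such a run in $\I$, with levels $i_0,i_1,\dots$. By~\eqref{k1}, it avoids $a^\I$. On $\Delta^\I\times\mathbb{N}$, connect $(d,j)$ to $(e,j')$ by a role name $R$ if $(d,e)\in R^\I$ and $|j-j'|\le1$. Merge all pairs $(a^\I,j)$ into one element, and interpret each name $b$ as $(b^\I,0)$. This is a cover. Put $(d_j,j)$ into $W_{j\bmod3,\,R_{j+1}}$ and set $\cn{Lv}(d_j,j)=i_j$. Let no other element satisfy $W$, and let $\cn{Pass}$ and $\cn{Take}$ be empty. The neighbours of $(d_j,j)$ that satisfy $W$ have second component $j-1$, $j$ or $j+1$. Because of the index modulo $3$, only $(d_{j+1},j+1)$ satisfies $D_{j\bmod3,\,R_{j+1}}$. So~\eqref{k6} holds, and the cover is a model of $\K_n$. But the head $(d_0,0)$ satisfies $W$, so $\Psi_n$ fails, a contradiction.

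\emph{Few names give few colours.} Suppose that $k(\nu+1)\le\tow(k/8)$. Let $V$ be the set of heads in $\I$ that interpret a name, so $|V|\le\nu+1$. For $x,y\in V$, write $x\to y$ if $\I$ has a walk from $x$ to $y$ labelled $s^jr(s^-)^j$ for some $j\ge0$. The reverse walk is labelled $s^jr^-(s^-)^j$. On $V\times\{0,\dots,k-1\}$, draw for each edge $x\to y$ all arcs from $(x,i)$ to $(y,i-2)$ and from $(y,i)$ to $(x,i+1)$. Concatenating the walks along a cycle of arcs would give an infinite run from a head. So there is no cycle, and we can number the pairs from $0$ to $k|V|-1$ such that numbers decrease along arcs. Write $x_i$ for the number of $(x,i)$. For $x\to y$, we get
\[
x_1<y_0<x_2<y_1<\dots<x_{k-1}<y_{k-2}.
\]
Hence $x\mapsto(x_1,\dots,x_{k-2})$ maps the non-isolated vertices of $(V,\to)$ homomorphically into $\Sp(k-2,\tow(k/8))$. Since $k\ge32$, we have $k-2\ge6k/8+6$. By Lemma~\ref{lem:specker}, the graph $(V,\to)$ has a proper colouring $c:V\to\{0,\dots,k^3-1\}$.

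\emph{From the colouring to a countermodel.} We use the three \emph{marks} $\cn{Take}$, $\cn{Pass}$ and $\cn{Idle}$. A mark is \emph{permitted} at $d\in\Delta^\I$ unless it is $\cn{Idle}$ and $d$ is a head, or it is $\cn{Pass}$ and $\cn{Co}(d)=k^3-1$. An $s$-edge from $\cn{Pass}$ to $\cn{Idle}$ and an $r$-edge from $\cn{Take}$ to $\cn{Take}$ are \emph{forbidden}.

For $d\in\Delta^\I$, let $V_d$ be the set of $x\in V$ from which a possibly empty $s$-path leads to $d$. By \eqref{k2} and~\eqref{k3}, such a path has length $\cn{Co}(d)$. Define
\[
\kappa(d)=\begin{cases}
\cn{Take}&\text{if $c(x)=\cn{Co}(d)$ for some $x\in V_d$,}\\
\cn{Pass}&\text{otherwise, if $c(x)>\cn{Co}(d)$ for some $x\in V_d$,}\\
\cn{Idle}&\text{otherwise.}
\end{cases}
\]
If $d$ interprets a name, then $\kappa(d)$ is permitted at $d$, since $d\in V_d$ when $d$ is a head. No edge of $\I$ is forbidden under $\kappa$. If $\kappa(d)=\cn{Pass}$ and $(d,e)\in s^\I$, then some $x\in V_e$ has $c(x)\ge\cn{Co}(e)$, so $\kappa(e)\ne\cn{Idle}$. If $(d,e)\in r^\I$, then $\cn{Co}(d)=\cn{Co}(e)$ by~\eqref{k2}, and so $x\to y$ for all $x\in V_d$ and $y\in V_e$. As $c$ is proper, $d$ and $e$ are not both marked $\cn{Take}$.

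Let $\J$ consist of the pair $(a^\I,\kappa(a^\I))$ and all pairs $(d,\eta)$ with $d\ne a^\I$ and $\eta$ permitted at $d$. Two pairs are connected by a role name if their first components are and the edge is not forbidden. Interpret each name $b$ as $(b^\I,\kappa(b^\I))$. Role assertions between names are then preserved. Moreover, every neighbour in $\I$ can be lifted to $\J$:
\begin{itemize}
\item No $u$-edge is forbidden, and by~\eqref{k1}, $a^\I$ has only $u$-edges.
\item For a neighbour along $s$ or $s^-$, use $\cn{Take}$, which is permitted everywhere.
\item For a neighbour along $r$ or $r^-$, use $\cn{Pass}$ if it is a head, and $\cn{Idle}$ otherwise.
\end{itemize}
So $\J$ is a cover. Interpret $\cn{Take}$ and $\cn{Pass}$ according to the marks, and let $W$ be empty. Then $\J\models\K_n$, and every head of $\J$ satisfies $\cn{Pass}\sqcup\cn{Take}$. So $\Psi_n$ fails in $\J$, a contradiction.
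\end{proof}

For $n\ge5$, we have $\tow(2^{n-3})/2^n-1\ge\tow(2^{n-4})$. Lemmas~\ref{lem:exists} and~\ref{lem:large} therefore give the following.

\begin{theorem}\label{thm:tower}
For every $n\ge5$, there is an \ALCI abduction problem of size polynomial in $n$, with one assertion as observation and three role names as abducibles, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item some \ALCI ABox is a hypothesis, and
\item every hypothesis without fresh nominals, even if it is a Boolean \Full KB, contains at least $\tow(2^{n-4})$ fresh individual names.
\end{enumerate}
Together with Theorem~\ref{thm:upper}, for $\Lc\in\{\ALCI,\ALCOI\}$, the worst-case size of a smallest $\Lc$-hypothesis for inputs of size at most $n$ is $\tow(2^{n^{\Theta(1)}})$.
\end{theorem}

\section{Conclusion}

For the four logics from \ALC to \ALCOI, deciding the existence of a hypothesis in the same logic and without fresh nominals is \coNEE-complete. Inverse roles leave this complexity unchanged, but raise the size of hypotheses from at most triple exponential to a tower of exponential height. Consequently, no complete abduction method for \ALCI that writes out such hypotheses can run in elementary time. Since the lower bound counts individuals, neither structure sharing nor fixpoints help. What remains possible is an implicit answer: by Section~\ref{sec:upper}, the shape of a suitable base has only exponential size and determines a hypothesis.

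Two questions are left open. Our decision procedure relies on the finite model property, so it does not cover hypotheses that combine fixpoints with inverse roles. It also does not cover role hierarchies, where a single edge outside the signature can be visible through several abducible roles.

\end{document}
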